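\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\hat}[1]{\widehat{#1}}
\renewcommand{\tilde}[1]{\widetilde{#1}}

\title{Estimating the risk of an ensemble without a validation set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Ensembles are often built so that every observation helps to train some
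  member. Each member can be validated on the data it omitted, but nothing is
  left to validate the ensemble. For the committee produced by $k$-fold
  cross-validation, \citet{BKL} gave distribution-free guarantees for a randomly
  drawn member. For the committee's vote, the available bounds can miss the risk
  by a constant, however large the sample. We show that the risk of a fixed
  number of arbitrary learners, combined in any way, can be estimated from the
  training sample, uniformly over distributions and learners, if and only if
  every member omits a growing number of observations. The omitted sets may be
  disjoint. No stability, capacity bound or unlabeled data is needed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Anyone who fits a predictor wants to know how often it will be wrong. For a
learning algorithm too complicated to analyze, the usual answer is to keep some
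data away from it and count its mistakes there. We are concerned with predictors
assembled from several such algorithms, where each has had some data kept from
it but no data has been kept from all of them.

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent draws from an unknown
distribution $\mu$ on $\X\times\{-1,1\}$, where $\X$ is a standard Borel space.
An \emph{ensemble} has $B$ members. Member $j$ omits a fixed set
$O_j\subseteq\{1,\ldots,n\}$ of observations and applies a learning algorithm to
the others, producing $h_j:\X\to\{-1,1\}$. The algorithms need only be
measurable. They may differ from one another and depend on the order of their
input; if they are randomized, we condition on their seeds. A rule
$f:\{-1,1\}^B\to\{-1,1\}$ combines the predictions, and its \emph{risk} is
\begin{equation*}
  R(f)=\mu\{(x,y): f(h_1(x),\ldots,h_B(x))\neq y\}.
\end{equation*}
This is the risk of the ensemble actually fitted, so it is a random variable. We
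call $f$ a \emph{vote of weight $V$} if it compares $\sum_j\lambda_jh_j(x)$ with
a fixed threshold, where the $\lambda_j$ are integers with
$\sum_j|\lambda_j|=V\geq1$. Majority vote has weight $B$.

\begin{definition}
  An ensemble is \emph{$(k,m)$-split} if there are $k$ disjoint sets of $m$
  indices each, called folds, such that every member omits at least one whole
  fold.
\end{definition}

The main example is the cross-validation committee~\citep{PMD}, which keeps the
$k$ classifiers fitted during $k$-fold cross-validation and lets them vote. It
is $(k,\lfloor n/k\rfloor)$-split, and no observation is omitted by even two of
its members. Another is an ensemble trained on $B\geq2$ disjoint shards of size
$n/B$, as in the majority-of-three learner~\citep{AHLZ}. Dividing the shards
into two nearly equal groups shows that it is $(2,\lfloor n/3\rfloor)$-split.
Finally, any $B$ members that each omit at least $r$ observations are
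$(B,\lfloor r/B\rfloor)$-split, since the folds can be chosen greedily.

Can $R(f)$ be estimated from $Z_1,\ldots,Z_n$? For one algorithm trained on
everything, \citet{GNSW1,GNSW2} showed that in general it cannot, and asked
which algorithms do have estimable risk. The known general guarantees assume that
the algorithm is stable~\citep{RW,DW,KR,GNSW2}, or limit its capacity or the
information it extracts from the sample; see \citet{FKRTT} for a recent unified
treatment. An ensemble of arbitrary learners need have none of these properties.

For ensembles, \citet{BKL} proved that cross-validation estimates the risk of
the classifier that consults one member at random on each input. As \citet{NUW}
point out, this is not the predictor one ordinarily uses. The out-of-bag
error~\citep{Breiman} is no different here, since in a cross-validation
committee it consults one member per observation. The risk of the majority vote
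is at most twice that of a random member. This can be sharpened using statistics
of pairs of members, given unlabeled data or observations omitted by
both~\citep{LLMGU,MLIS}. The same resources suffice to estimate the squared error
of an average~\citep{KV,DPRK}.

Such statistics cannot determine the risk of a vote. Let $Y$ be a fair sign and,
independently, let $(Yh_1,Yh_2,Yh_3)$ be uniform on the sign vectors with a given
product. For either value of the product, any two members and the label are
independent fair signs, and so are the three members. Yet the majority has risk
$3/4$ in one case and $1/4$ in the other. To our knowledge it has been open, even
for three members, whether the risk of a cross-validation committee admits any
consistent distribution-free estimate.

Our first result is that it does. Throughout, $C$ denotes a universal constant
whose value may change from line to line.

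\begin{theorem}
  \label{thm:main}
  For every $(k,m)$-split ensemble there are estimates $\hat R(f)$, computed from
  the training sample by refitting the members, such that for every $\mu$,
  \begin{equation}
    \label{eq:all}
    \E\,\sup_f\big(\hat R(f)-R(f)\big)^2\leq C\,2^B\,m^{-1/3^k}.
  \end{equation}
  If $f$ is a vote of weight $V$, there is also an estimate $\hat R$ such that for
  every $\mu$,
  \begin{equation}
    \label{eq:vote}
    \E\big(\hat R-R(f)\big)^2\leq C\,4^k(2+\log V)^2\,m^{-1/3^k}.
  \end{equation}
\end{theorem}

When only two folds are involved at a time, the rate is much better.

\begin{theorem}
  \label{thm:two}
  Let $m\geq2$.
  \begin{enumerate}
  \item[(a)] If $k=2$, the factor $m^{-1/3^k}$ in \eqref{eq:all} and
    \eqref{eq:vote} can be replaced by $(\log m)^3/\sqrt m$.
  \item[(b)] Suppose instead that $Y$ and the $h_j$ take values in $[0,1]$, and
    that each member omits at least $2m$ observations. For any $B$ and any convex
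    combination $\bar h$ of the members with fixed weights, the risk
    $\int(y-\bar h(x))^2d\mu$ can be estimated with mean squared error at most
    $C(\log m)^3/\sqrt m$ for every $\mu$.
  \end{enumerate}
\end{theorem}

In particular, the risk of a majority vote over any number $B\geq2$ of equal
disjoint shards can be estimated with mean squared error $O((\log n)^5/\sqrt n)$.
Up to logarithms, this is the order that \citet{DW} obtained for kernel rules, in
which each vote is cast by a single observation.

Neither the requirement that $m$ grow nor some dependence on $k$ can be removed.

\begin{theorem}
  \label{thm:lower}
  Let $\X=\{-1,1\}^{\mathbb N}$.
  \begin{enumerate}
  \item[(a)] Suppose that $f$ depends on its $j$th argument and $|O_j|=r$. There
    are learning algorithms for which every estimate satisfies
    $\sup_\mu\E(\hat R-R(f))^2\geq 1/(120(r+1))$.
  \item[(b)] For every $m$ there are $k$ and a $(k,m)$-split ensemble such that,
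    with $f$ the majority vote, every estimate satisfies
    $\sup_\mu\E(\hat R-R(f))^2\geq 1/50$.
  \end{enumerate}
\end{theorem}

Fix $B$ and a rule $f$ that depends on all its arguments. By
Theorems~\ref{thm:main} and~\ref{thm:lower}(a), \emph{the risk can be estimated
consistently, uniformly over distributions and learning algorithms, if and only
if $\min_j|O_j|\to\infty$}. An ensemble can therefore be validated exactly when
each of its members can. Chebyshev's inequality turns the estimates into
two-sided risk bounds of vanishing width. Since \eqref{eq:all} is uniform in $f$,
minimizing $\hat R(f)$ also finds an asymptotically best way to combine the
members.

Section~\ref{sec:estimation} describes the estimators, with the recurring symbols
collected in Table~\ref{tab:notation}. The proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} records what remains
unknown.

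\begin{table}[t]
  \centering
  \caption{Notation for the estimators}
  \label{tab:notation}
  \begin{tabular}{|cl|}
    \hline
    Symbol & Meaning\\
    \hline
    $D=(D_1,\ldots,D_k)$ & the data in the folds, $m$ points each\\
    $a_j(w;D)$ & a factor in $[-1,1]$ that does not depend on $D_j$\\
    $Q$ & the product functional \eqref{eq:Q}\\
    $U$, $\nu$ & a block of $s$ points from one fold, and its law $\mu^s$\\
    $D[u]$ & the data with $U$ replaced by $u$\\
    $t_u(w)$ & a prediction at $w$ after refitting on $D[u]$\\
    $\eta$ & the ridge penalty\\
    $(\cdot,\cdot)_s$, $\norm{\cdot}_s$ & the inner product $s^{-1}\sum_i x_iy_i$ on $\R^s$, and its norm\\
    $\rms(\xi)$ & $(\E\,\xi^2)^{1/2}$\\
    \hline
  \end{tabular}
\end{table}

\section{Estimation}
\label{sec:estimation}

We will write each risk as a linear combination of quantities of the following
kind. Observations outside the folds are conditioned on and treated as constants.

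\begin{definition}
  Let $D_1,\ldots,D_k$ be independent samples of size $m$ from an unknown
  distribution $\mu$ on a standard Borel space $\W$. A \emph{product functional
  of order $k$} is
  \begin{equation}
    \label{eq:Q}
    Q=\int\prod_{j=1}^k a_j(w;D)\,\mu(dw),
  \end{equation}
  where each $a_j$ is a known measurable function with values in $[-1,1]$ that
  does not depend on $D_j$.
\end{definition}

For a three-fold committee, the troublesome term $\int y\,h_1h_2h_3\,d\mu$ is a
product functional of order three. A functional of order one is estimated by
averaging over $D_1$. The task is to lower the order.

Let $U=(U_1,\ldots,U_s)$ be the first $s$ points of $D_k$, and let $\nu=\mu^s$.
For $u\in\W^s$, let $D[u]$ be the data with $U$ replaced by $u$, and put
\begin{equation*}
  a(w)=a_k(w;D),\qquad t_u(w)=\prod_{j<k}a_j(w;D[u]).
\end{equation*}
Then $Q=\int a\,t_U\,d\mu$. The block $U$ is a valid test set for $a$, but $t_U$
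may behave arbitrarily on it. So we use $U$ to regress $a$ on the whole family of
refitted functions $t_u$, and integrate the fit against $t_U$. The residual is
nearly orthogonal to a typical member of the family, and $t_U$ is a typical
member.

In its kernel form, this regression needs the responses
$\mathbf a=(a(U_i))_{i\leq s}$ and the numbers
\begin{equation}
  \label{eq:kg}
  \kappa_{il}=\int t_u(U_i)\,t_u(U_l)\,\nu(du),\qquad
  g_i=\iint t_U(w)\,t_u(w)\,t_u(U_i)\,\mu(dw)\,\nu(du).
\end{equation}
With $K=(\kappa_{il}/s)_{i,l\leq s}$ and penalty $\eta$, it gives
\begin{equation}
  \label{eq:ideal}
  Q^*=\big(g,(K+\eta)^{-1}\mathbf a\big)_s .
\end{equation}

We cannot compute \eqref{eq:kg}, because $\mu$ is unknown. However, once $D_k$ is
held fixed, \emph{each number in \eqref{eq:kg} is a product functional of order
$k-1$}. The test point is now the tuple $(w,u)\in\W^{s+1}$. The $j$th factors of
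$\kappa_{il}$ and $g_i$ are
\begin{equation}
  \label{eq:factors}
  a_j(U_i;D[u])\,a_j(U_l;D[u])\qquad\text{and}\qquad
  a_j(w;D)\,a_j(w;D[u])\,a_j(U_i;D[u]),
\end{equation}
and neither depends on $D_j$. Grouping the points of $D_1,\ldots,D_{k-1}$ into
tuples gives independent samples from $\mu^{s+1}$. Algorithm~\ref{alg:main}
carries out the resulting recursion.

\begin{algorithm}[t]
  \caption{Estimate a product functional of order $k$ to accuracy $\delta$}
  \label{alg:main}
  \begin{algorithmic}[1]
    \STATE If $k=1$, return the average of $a_1$ over the points of $D_1$.
    \STATE Set $\eta=(\delta/6)^2$ and $s=\lceil\eta^{-3}\rceil$. Take $U$ from
    $D_k$ and compute $\mathbf a$.
    \STATE Group each of $D_1,\ldots,D_{k-1}$ into $\lfloor m/(s+1)\rfloor$ tuples
    of length $s+1$. Hold $D_k$ and any leftover points fixed.
    \STATE Call the algorithm with order $k-1$ and accuracy $(\delta/6)^3$ to
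    obtain estimates $\tilde\kappa_{il}$ and $\tilde g_i$ of \eqref{eq:kg}.
    \STATE Let $\tilde K$ be the symmetric positive semidefinite matrix closest to
    $(\tilde\kappa_{il}/s)$ in Frobenius norm.
    \STATE Return $\hat Q=(\tilde g,(\tilde K+\eta)^{-1}\mathbf a)_s$, truncated to
    $[-1,1]$.
  \end{algorithmic}
\end{algorithm}

For order two we gain by regressing each factor on refits of itself, at several
penalties. Given a family of functions $t_u:\W\to[-1,1]$, blocks
$u_1,\ldots,u_s\in\W^s$ and points $v_1,\ldots,v_s\in\W$, define
$\phi(w)=s^{-1/2}(t_{u_i}(w))_{i\leq s}$ and
\begin{equation}
  \label{eq:ridge}
  \beta_u=\argmin_{\beta\in\R^s}\Big\{\frac1s\sum_{l=1}^s
  \big(t_u(v_l)-\beta^\top\phi(v_l)\big)^2+\eta|\beta|^2\Big\},\qquad
  t_u^\eta=\beta_u^\top\phi,
\end{equation}
where $|\cdot|$ is the Euclidean norm.

Write $Q=\int ab\,d\mu$, where $a$ depends only on $D_1$ and $b$ only on $D_2$.
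Take $s=\lfloor\sqrt{m/3}\rfloor$, and let $U$ and $U'$ be the first $s$ points
of $D_1$ and $D_2$. The rest of each fold has room for $s$ disjoint blocks and $s$
further points. Let $a_u$ be $a$ with $U$ replaced by $u$, and let $b_u$ be $b$
with $U'$ replaced by $u$. Apply \eqref{eq:ridge} to each of these two families,
taking the blocks and points from the \emph{other} fold. Call the fits at penalty
$\eta_j=2^{-j}$ by the names $a_u^j$ and $b_u^j$ for $j\geq1$, and set
$a_u^0=b_u^0=0$.

Let $J$ be the largest integer with $\eta_J\geq\eta_*:=C_0(\log s)/s$, where $C_0$
is a sufficiently large universal constant. With $\hat\mu$ and $\hat\mu'$ the
empirical distributions of $U$ and $U'$, the estimate is
\begin{equation}
  \label{eq:multi}
  \hat Q_2=\sum_{j=1}^J\left\{\int(a_U^j-a_U^{j-1})\,b_{U'}^{j-1}\,d\hat\mu'
  +\int a_U^j\,(b_{U'}^j-b_{U'}^{j-1})\,d\hat\mu\right\},
\end{equation}
again truncated to $[-1,1]$. If $m$ is too small to give $s\geq2$ and $J\geq1$, we
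set $\hat Q_2=0$.

\section{Proof of results}
\label{sec:proofs}

We analyze the two estimators and then deduce the theorems of
Section~\ref{sec:introduction}. The operator treatment of ridge regression is
standard~\citep{CDV}, and Lemma~\ref{lem:fit} follows arguments used for random
features~\citep{Bach}. Products in which each factor ignores one input are
familiar from multiparty communication, where \citet{BNS} also remove one factor
at a time by resampling its input. The difficulty here is that no fresh data
exist with which to resample. Our only substantial outside tool is
Lemma~\ref{lem:cov}, which Theorem~\ref{thm:main} does not need.

Given a family $t_u:\W\to[-1,1]$, let $\tau_w\in L^2(\nu)$ be the function
$u\mapsto t_u(w)$, so that $\norm{\tau_w}\leq1$. Define
$T:L^2(\mu)\to L^2(\nu)$ and its adjoint by
\begin{equation*}
  (Tp)(u)=\int t_u\,p\,d\mu,\qquad (T^*c)(w)=\ip{\tau_w}{c}.
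\end{equation*}
We begin with the idealized estimate \eqref{eq:ideal}.

\begin{lemma}
  \label{lem:ideal}
  If $s\geq\eta^{-3}$, then $\rms(Q^*-Q)\leq2\sqrt\eta$ and
  $\P\big(\norm{(K+\eta)^{-1}g}_s>1\big)\leq\eta$.
\end{lemma}

\begin{proof}
  Condition on all the data except $U$. This fixes $a$ and $T$, and $U$ has law
  $\nu$. Let $S=TT^*=\int\tau_w\otimes\tau_w\,\mu(dw)$, and set
  \begin{equation*}
    c=(S+\eta)^{-1}Ta,\qquad r=a-T^*c,\qquad \sigma=Tt_U .
  \end{equation*}
  Then $Tr=\eta c$ and $\norm\sigma\leq1$. The vector $c$ minimizes
  $\norm{a-T^*c}^2+\eta\norm c^2$, so comparison with zero gives
  $\norm r^2+\eta\norm c^2\leq1$. Now
  $Q-\ip\sigma c=\int t_U\,r\,d\mu=(Tr)(U)$, and $r$ does not depend on $U$.
  Hence
  \begin{equation}
    \label{eq:bias}
    \E\big(Q-\ip\sigma c\big)^2=\norm{Tr}^2=\eta^2\norm c^2\leq\eta.
  \end{equation}

  Give $\R^s$ the inner product $(\cdot,\cdot)_s$, and let
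  $\hat Tx=s^{-1}\sum_ix_i\tau_{U_i}$ and
  $\hat S=\hat T\hat T^*=s^{-1}\sum_i\tau_{U_i}\otimes\tau_{U_i}$. By
  \eqref{eq:kg}, $K=\hat T^*\hat T$ and $g=\hat T^*\sigma$. Since
  $\hat T(K+\eta)^{-1}=(\hat S+\eta)^{-1}\hat T$, we have
  $Q^*=\ip\sigma{\hat c}$ with $\hat c=(\hat S+\eta)^{-1}\hat T\mathbf a$.
  Moreover,
  \begin{equation*}
    (\hat S+\eta)(\hat c-c)=\frac1s\sum_{i=1}^s r(U_i)\,\tau_{U_i}-Tr .
  \end{equation*}
  The right side is a centered average of independent vectors, so its expected
  squared norm is at most $\norm r^2/s\leq1/s$. Thus
  $\E\ip\sigma{\hat c-c}^2\leq1/(s\eta^2)\leq\eta$. With \eqref{eq:bias}, this
  proves the first claim.

  Likewise, the expected squared Hilbert--Schmidt norm of $\hat S-S$ is at most
  $1/s$. So $S\preceq\hat S+\eta$, except with probability at most
  $1/(s\eta^2)\leq\eta$. When this holds,
  $\norm{(\hat S+\eta)^{-1/2}T}\leq1$, and
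  \begin{equation*}
    \norm{(K+\eta)^{-1}g}_s^2=\ip{\sigma}{\hat S(\hat S+\eta)^{-2}\sigma}
    \leq\norm{(\hat S+\eta)^{-1/2}Tt_U}^2\leq1. \qedhere
  \end{equation*}
\end{proof}

The second claim of the lemma limits the damage done by estimating $K$ and $g$.

\begin{theorem}
  \label{thm:product}
  Let $p_k=5\cdot3^{k-1}-3$ and $0<\delta\leq1$. If $m\geq(15/\delta)^{p_k}$, then
  Algorithm~\ref{alg:main} satisfies $\rms(\hat Q-Q)\leq\delta$ for every product
  functional of order $k$ and every $\mu$.
\end{theorem}

\begin{proof}
  We use induction on $k$, for all spaces $\W$ at once. For $k=1$ the root mean
  squared error is at most $m^{-1/2}\leq\delta$.

  Let $k\geq2$ and $\epsilon=(\delta/6)^3$. We have $p_k=3p_{k-1}+6$,
  $2(s+1)\leq(15/\delta)^6$ and $15/\epsilon\leq(15/\delta)^3$. Therefore
  \begin{equation*}
    \left\lfloor\frac m{s+1}\right\rfloor\geq\frac m{2(s+1)}
    \geq(15/\delta)^{3p_{k-1}}\geq(15/\epsilon)^{p_{k-1}}.
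  \end{equation*}
  Conditionally on $D_k$ and the leftover points, the tuples are independent with
  law $\mu^{s+1}$. By \eqref{eq:factors} and the induction hypothesis, every
  $\tilde\kappa_{il}$ and $\tilde g_i$ has mean squared error at most
  $\epsilon^2$. Since $K$ is positive semidefinite, the projection in step 5 does
  not increase the Frobenius distance to $K$. Consequently
  \begin{equation}
    \label{eq:entries}
    \E\norm{\tilde g-g}_s^2\leq\epsilon^2,\qquad
    \E\|\tilde K-K\|_F^2\leq\epsilon^2 .
  \end{equation}
  These bounds require no independence among the recursive calls.

  Before truncation, the output differs from $Q^*$ by
  \begin{equation*}
    \Big(\tilde g-g-(\tilde K-K)(K+\eta)^{-1}g,\;
    (\tilde K+\eta)^{-1}\mathbf a\Big)_s .
  \end{equation*}
  On the event $\norm{(K+\eta)^{-1}g}_s\leq1$, this is at most
  $(\norm{\tilde g-g}_s+\|\tilde K-K\|_F)/\eta$ in absolute value. Off that event
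  we use $|\hat Q-Q|\leq2$. Truncation cannot increase the distance to $Q$, so
  Lemma~\ref{lem:ideal} and \eqref{eq:entries} give
  \begin{equation*}
    \rms(\hat Q-Q)\leq2\sqrt\eta+\frac{2\epsilon}\eta+2\sqrt\eta=\delta. \qedhere
  \end{equation*}
\end{proof}

For \eqref{eq:multi} we need sharper control of sample covariances. The following
is Lemma~1 of \citet{Oliveira}, with the constants left unspecified. The bound
does not involve the dimension, so it extends to separable Hilbert spaces by
finite-dimensional projection.

\begin{lemma}
  \label{lem:cov}
  Let $\xi,\xi_1,\ldots,\xi_s$ be independent, identically distributed vectors
  with $\norm\xi^2\leq L$ and $\E\,\xi\otimes\xi\preceq I$. For $0<\rho\leq1$,
  \begin{equation*}
    \P\Big(\Big\|\frac1s\sum_{i=1}^s\xi_i\otimes\xi_i-\E\,\xi\otimes\xi\Big\|>\rho\Big)
    \leq Cs^2\exp\{-s\rho^2/(CL)\}.
  \end{equation*}
\end{lemma}

Suppose $\norm\psi^2\leq2$, let $\Sigma=\E\,\psi\otimes\psi$, and let $\hat\Sigma$
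be its empirical version from $s$ independent copies. Apply the lemma to
$\xi=(\Sigma+\eta)^{-1/2}\psi$ with $\rho=1/2$. For $\eta\geq\eta_*$ it shows
that, with probability at least $1-s^{-2}$,
\begin{equation}
  \label{eq:compare}
  \tfrac12(\Sigma+\eta)\preceq\hat\Sigma+\eta\preceq2(\Sigma+\eta).
\end{equation}

The fit $t_u^\eta$ need not be close to $t_u$. What we show is that the residual
is nearly orthogonal, on average over $u$, to any fixed function.

\begin{lemma}
  \label{lem:fit}
  In \eqref{eq:ridge}, let $u_i\sim\nu$ and $v_l\sim\mu$ all be independent, and
  let $\eta\geq\eta_*$. Put $\Gamma=\int\phi\phi^\top d\mu$. With probability at
  least $1-2s^{-2}$, the following hold together:
  \begin{enumerate}
  \item[(a)] $\int\ip{t_u-t_u^\eta}{p}^2\,\nu(du)\leq12\eta\norm p^2$ for all
    $p\in L^2(\mu)$;
  \item[(b)] $\int t_u^\eta(w)^2\,\nu(du)\leq12$ for all $w$;
  \item[(c)] $\beta_u^\top(\Gamma+\eta)\beta_u\leq2$ for all $u$.
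  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\Phi p=\int p\,\phi\,d\mu$. Then $T^*T=\int t_u\otimes t_u\,\nu(du)$, and
  $\Phi^*\Phi=s^{-1}\sum_it_{u_i}\otimes t_{u_i}$ is its empirical version. By
  \eqref{eq:compare} we may assume that $T^*T\preceq2(\Phi^*\Phi+\eta)$. Given the
  $u_i$, we may also assume \eqref{eq:compare} for the vectors
  $\psi_l=(\tau_{v_l},\phi(v_l))\in L^2(\nu)\oplus\R^s$. The two assumptions
  fail with total probability at most $2s^{-2}$.

  Take any unit vector $c\in L^2(\nu)$, let $\zeta=T^*c$, and define
  \begin{equation*}
    G(\beta)=\int(\zeta-\beta^\top\phi)^2d\mu+\eta(1+|\beta|^2).
  \end{equation*}
  Let $\hat G$ be the same with $\mu$ replaced by the empirical distribution of
  the $v_l$. These are the quadratic forms of $\Sigma+\eta$ and $\hat\Sigma+\eta$
  at $(c,-\beta)$, so they are within a factor of two of each other. Also,
  \begin{equation*}
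    \min G=\eta+\eta\ip{T^*c}{(\Phi^*\Phi+\eta)^{-1}T^*c}\leq3\eta .
  \end{equation*}
  Ridge regression is linear in the response, so $\hat G$ is minimized by
  $\bar\beta=\int c(u)\beta_u\,\nu(du)$. Hence
  $G(\bar\beta)\leq2\min\hat G\leq4\min G\leq12\eta$. It follows that
  $\|\zeta-\bar\beta^\top\phi\|^2\leq12\eta$ and $|\bar\beta|^2\leq12$. Now
  \begin{equation*}
    \int c(u)\ip{t_u-t_u^\eta}p\,\nu(du)=\ip{\zeta-\bar\beta^\top\phi}p,\qquad
    \int c(u)\,t_u^\eta(w)\,\nu(du)=\bar\beta^\top\phi(w).
  \end{equation*}
  Since $|\phi(w)|\leq1$, taking the supremum over $c$ proves (a) and (b).

  Let $\hat\Gamma=s^{-1}\sum_l\phi(v_l)\phi(v_l)^\top$. The normal equations and
  the Cauchy--Schwarz inequality give
  $\beta_u^\top(\hat\Gamma+\eta)\beta_u\leq(\beta_u^\top\hat\Gamma\beta_u)^{1/2}$,
  so the left side is at most one. Evaluating \eqref{eq:compare} at $(0,\beta_u)$
  gives (c).
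\end{proof}

\begin{theorem}
  \label{thm:product2}
  For $m\geq2$, every product functional of order two and every $\mu$,
  \begin{equation*}
    \E(\hat Q_2-Q)^2\leq C(\log m)^3/\sqrt m .
  \end{equation*}
\end{theorem}

\begin{proof}
  We may assume that $m$ is large. The family $(a_u)$ is determined by $D_1$
  without $U$, so it is independent of the blocks and points used to fit it. The
  same is true of $(b_u)$. Thus the conclusions of Lemma~\ref{lem:fit} hold for
  both families and all $1\leq j\leq J$, except with probability at most $4J/s^2$.
  Conclusions (a) and (b) hold trivially for $j=0$, with $\eta_0=1$. None of this
  involves $U$ or $U'$. Condition on the remaining data and assume that these
  conclusions hold. The blocks $U$ and $U'$ are still independent with law $\nu$.

  If $\hat\mu$ and $\hat\mu'$ are replaced by $\mu$, the sum \eqref{eq:multi}
  telescopes to $\ip{a_U^J}{b_{U'}^J}$. This differs from $Q$ by
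  \begin{equation*}
    \ip{a_U-a_U^J}{b_{U'}}+\ip{a_U^J}{b_{U'}-b_{U'}^J}.
  \end{equation*}
  We have $\norm{b_{U'}}\leq1$, and $\|a_U^J\|^2\leq2$ by (c). Apply (a) to the
  first term given $U'$, and to the second given $U$. Each has mean square at most
  $24\eta_J\leq C(\log s)/s$.

  Next consider the sampling error
  \begin{equation*}
    \Delta_j=\int(a_U^j-a_U^{j-1})\,b_{U'}^{j-1}\,d(\hat\mu'-\mu),\qquad j\geq2,
  \end{equation*}
  noting that $\Delta_1=0$. Let $\chi_w\in L^2(\nu)$ be the function
  $u\mapsto a_u^j(w)-a_u^{j-1}(w)$. By (b) and (a),
  \begin{equation*}
    \norm{\chi_w}^2\leq48,\qquad
    \int\chi_w\otimes\chi_w\,\mu(dw)\preceq72\eta_jI .
  \end{equation*}
  With $\phi$ and $\Gamma$ belonging to the family $(b_u)$, put
  $\omega_w=(\Gamma+\eta_{j-1})^{-1/2}\phi(w)$. Then $|\omega_w|^2\leq1/\eta_j$
  and $\int\omega_w\omega_w^\top\mu(dw)\preceq I$. By (c),
  $b_{U'}^{j-1}(w)=\gamma^\top\omega_w$, where $\gamma$ depends on $U'$ but not on
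  $U$, and $|\gamma|^2\leq2$. Therefore
  \begin{equation*}
    \Delta_j=(N\gamma)(U),\qquad\text{where }
    N=\int\chi_w\otimes\omega_w\,(\hat\mu'-\mu)(dw).
  \end{equation*}

  The vector $\xi=(\chi_w/\sqrt{144\eta_j},\ \omega_w/\sqrt2)$, with $w\sim\mu$,
  satisfies the hypotheses of Lemma~\ref{lem:cov} with $L=1/\eta_j$. Take
  $\rho^2=C(\log s)/(s\eta_j)$, which is at most one when $C_0$ is large enough.
  The operator $N/\sqrt{288\eta_j}$ is an off-diagonal block of the deviation in
  that lemma. So $\norm N^2\leq C(\log s)/s$, except on an event of probability
  at most $s^{-2}$ determined by $U'$. Off this event,
  \begin{equation*}
    \E[\Delta_j^2\mid U']=\norm{N\gamma}^2\leq C(\log s)/s .
  \end{equation*}
  The other $J$ sampling errors are bounded in the same way, with the folds
  exchanged and $\eta_j$ in place of $\eta_{j-1}$ in the definition of $\omega_w$.

  The exceptional events have total probability at most $6J/s^2$, and on them the
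  error is at most two. Since $J\leq C\log s$, Minkowski's inequality gives
  $\rms(\hat Q_2-Q)\leq C(\log s)^{3/2}/\sqrt s$.
\end{proof}

It remains to express risks through product functionals.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Take $\delta=15m^{-1/p_k}$ in Theorem~\ref{thm:product}, or use the estimate zero
  if this exceeds one. As $p_k\leq2\cdot3^k$, every product functional of order
  $k$ can be estimated with mean squared error at most $225\,m^{-1/3^k}$. Assign
  each member to a fold that it omits.

  Let $q$ be the mass function of $(Y,h_1(X),\ldots,h_B(X))$ for a new observation,
  given the sample. Its $2^{B+1}$ Fourier coefficients are
  $\int y^e\prod_{j\in A}h_j(x)\,d\mu$, for $e\in\{0,1\}$ and
  $A\subseteq\{1,\ldots,B\}$. Collecting the members by fold shows that each is a
  product functional of order $k$. Estimate them all, and obtain $\hat q$ by
  Fourier inversion. Let $\hat R(f)$ be the sum of $\hat q$ over the patterns on
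  which $f$ errs. Then $\sup_f|\hat R(f)-R(f)|\leq\norm{\hat q-q}_1$. By the
  Cauchy--Schwarz inequality and Parseval's identity, $\norm{\hat q-q}_1^2$ is at
  most the sum of the squared errors of the coefficients. This proves
  \eqref{eq:all}.

  For a vote, write $\sum_j\lambda_jh_j=H_1+\cdots+H_k$, where $H_i$ collects the
  members assigned to fold $i$. The vote errs at $(x,y)$ exactly when this sum lies
  in a certain interval of integers in $[-V,V]$, which depends on $y$. Fourier
  expansion modulo $M=2V+1$ writes the indicator of an error as
  \begin{equation*}
    \sum_{l=-V}^V c_l(y)\prod_{i=1}^k\exp\{2\pi\sqrt{-1}\,l\,H_i(x)/M\}.
  \end{equation*}
  Summing a geometric series gives $|c_l(y)|\leq\alpha_l:=1/\max\{1,2|l|\}$, and
  $\sum_l\alpha_l\leq2+\log V$. Expand each exponential into a cosine and a sine,
  and take real parts. The $l$th term becomes $\alpha_l$ times a sum of $2^k$
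  products, each with a coefficient in $[-1,1]$ that depends only on $y$ and can
  be absorbed into the first factor. So $R(f)$ is a linear combination of product
  functionals of order $k$, with total weight at most $2^k(2+\log V)$. Minkowski's
  inequality gives \eqref{eq:vote}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
  For (a), repeat the preceding proof with Theorem~\ref{thm:product2} in place of
  Theorem~\ref{thm:product}. For (b), let $\bar h=\sum_j\lambda_jh_j$. Its risk is
  the convex combination
  \begin{equation*}
    \sum_{j,l}\lambda_j\lambda_l\int(y-h_j(x))(y-h_l(x))\,d\mu .
  \end{equation*}
  The sets $O_j$ and $O_l$ contain disjoint subsets of size $m$, even when $j=l$.
  So each integral is a product functional of order two, and
  Theorem~\ref{thm:product2} and Minkowski's inequality finish the proof.
\end{proof}

The lower bounds are in the spirit of the impossibility results
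in~\citep{GNSW1,GNSW2}. The learner selects a predictor about which its training
data carry almost no information.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  It suffices to bound a Bayes risk. Draw independent fair signs
  $\theta_1,\theta_2,\ldots$. Given these, let $Y=-1$, and let the coordinates of
  $X$ be independent, the $l$th being $1$ with probability $1/2+\epsilon\theta_l$.
  The classifier $x\mapsto x_l$ then has risk $1/2+\epsilon\theta_l$. If $S_l$ is
  the sum of coordinate $l$ over the sample, the posterior mean of $\theta_l$ is
  $\tanh(\lambda S_l)$, where $\tanh\lambda=2\epsilon$.

  For (a), make the other members constant in such a way that $f=\pm h_j$. Let $L$
  be the first coordinate whose values on the training data of member $j$ read
  $+1,-1,+1,\ldots$; it exists almost surely. Choose $h_j(x)=\pm x_L$ so that the
  ensemble predicts $x_L$. Take $\epsilon=1/(10\sqrt{r+1})$, so that
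  $\lambda\leq2.1\epsilon$. The training data contribute zero or one to $S_L$, so
  \begin{equation*}
    \E S_L^2\leq2+2(r+4\epsilon^2r^2)\leq2.1(r+1).
  \end{equation*}
  The Bayes risk is
  $\epsilon^2\,\E[1-\tanh^2(\lambda S_L)]\geq\epsilon^2(1-\lambda^2\E S_L^2)
  \geq0.9\,\epsilon^2$, which proves (a).

  For (b), we may increase $m$ to make it even. Take $\epsilon=1/4$ and $n=km$. Let
  $I_{lj}$ indicate that coordinate $l$ sums to zero over fold $j$. These
  indicators are independent of each other and of $\theta$, with a common mean
  $\alpha\in(0,1)$ that depends only on $m$. Put $M=\lceil\alpha^{-k}\rceil$ and
  \begin{equation*}
    H(x)=\sum_{l=1}^Mx_l\prod_{j=1}^kI_{lj}-e(x),\qquad
    e(x)=\sum_{l=1}^Mx_l\prod_{j=1}^k(I_{lj}-\alpha).
  \end{equation*}
  The terms involving all $k$ folds cancel. Hence $H=H_1+\cdots+H_k$, where $H_j$
  is bounded and does not depend on fold $j$. Round $4kH_j$ to a nearest even
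  integer, and write that integer as a sum of a fixed number of signs. These signs
  are the members, and they form a $(k,m)$-split ensemble. Their majority agrees
  with the sign of $H(x)$ whenever $|H(x)|>1/4$.

  Let $k\to\infty$. For a new observation,
  $\E\,e(X)^2=M\alpha^k(1-\alpha)^k\to0$. With probability tending to $\exp(-1)$,
  exactly one coordinate $L\leq M$ has $\prod_jI_{Lj}=1$. On that event the
  majority predicts $x_L$ whenever $|e(x)|<1/2$, so its risk differs from
  $1/2+\theta_L/4$ by a term that tends to zero in mean square. Also $S_L=0$, so
  $\theta_L$ is a fair sign given the sample. The Bayes risk is therefore at least
  $\exp(-1)/16-o(1)$, which exceeds $1/50$ for large $k$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have determined which ways of sharing data among a fixed number of arbitrary
learners leave the risk of their ensemble estimable. It is necessary and
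sufficient that each member omit a growing number of observations, and the omitted
sets need have nothing in common. The estimators treat the learners as black
boxes. They refit them on rearrangements of the sample and apply least squares to
the results.

We have not determined the optimal rate. With two folds, the worst-case mean
squared error is of order between $1/m$ and $(\log m)^3/\sqrt m$. With more folds
our exponent decreases geometrically, and the bounds are not numerically useful at
ordinary sample sizes. Theorem~\ref{thm:lower}(b) rules out a vanishing bound that
is uniform in $k$, but it uses exponentially many folds. We do not know whether
the exponent itself must depend on $k$.

The estimates of product functionals make no use of binary labels. They apply to
any loss that is a linear combination of such products with controlled total
weight, including multiclass losses and polynomial losses of bounded regressors.
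Votes that threshold a sum of real scores of unlimited precision are not covered,
and it would be interesting to remove that restriction.

\end{document}
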